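# A Short Proof of the Reduction Theorem for Planar Location Problems with Line Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $M$ facilities with positive weights lie in a normed plane, divided by a line that can be crossed only at $N\ge1$ points. Klamroth showed that the resulting non-convex Weber Problem reduces to at most $2\binom{M+N-1}{N-1}$ Weber Problems without a barrier, a polynomial number for fixed $N$.

We give a short, self-contained proof. A single exchange identity replaces the geometric analysis of which facility uses which passage. One recursion then generates the subproblems, without sorting and within the known time bound.

## 1 Introduction

When a river separates a depot from some of its customers, the site of the depot and the bridges used for delivery have to be chosen together. Without the river this is the *Weber Problem*: given points $Ex_1,\dots,Ex_M\in\mathbb R^2$, weights $w_m>0$ and a metric $d$ induced by a norm, minimize the convex function

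$$\sum_{m=1}^M w_m\,d(X,Ex_m),\qquad X\in\mathbb R^2 .$$

We call this problem *unrestricted*. If a line may be crossed only at $N$ given *passages*, then $d$ is replaced by the length of a shortest permitted path, and convexity is in general lost.

Butt and Cavalier [3] treated polygonal barriers by fixing intermediate points of the paths. For line barriers, Klamroth [6] showed that each optimal location also solves an unrestricted problem. Her main result is that $O\big(\binom{M+N-1}{N-1}\big)$ such problems suffice, and that they lead to an algorithm with running time

$$O\Big(NM\log M+\tbinom{M+N-1}{N-1}\,T\Big),$$

where $T$ is the time for one unrestricted problem. Later work covers polygonal barriers [7], two objectives [8] and several new facilities with rectilinear distance [1].

Fixing a passage for each facility immediately gives a reduction to exponentially many unrestricted problems. We take this step from [3, 6]. The real task is to cut down their number. In [6] the passages are ordered along the line, and the best passage is characterized by comparison with its two neighbours. The facilities are then sorted once for each pair of adjacent passages. Since these $N-1$ orders may disagree, they are combined through thresholds and nested index sets. We know of no other proof of the bound for this problem.

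This paper replaces those steps by one rule: *for each way of prescribing how many facilities use each passage, keep one assignment of least total length, ignoring the weights.* Its justification (Lemma 1) uses no geometry and needs no treatment of ties.

The cancellation behind this rule is known in other settings. It links weighted Voronoi diagrams to cheapest assignments with prescribed cluster sizes; see Aurenhammer, Hoffmann and Aronov [2] and Geiß et al. [5]. The closest statement is due to Dochtermann, Joswig and Sanyal [4, Proposition 2.7 and Theorem 2.9]. They show that a full-dimensional cell of a tropical hyperplane arrangement is determined by such a vector of counts. Our contribution is to apply this idea to the barrier problem. No result of these papers is assumed below.

## 2 General Results

Let $d(X,Y)=\|X-Y\|$ for an arbitrary norm on $\mathbb R^2$. Let $L$ be a line with passages $P_1,\dots,P_N\in L$, $N\geq 1$, numbered in any order. The closed half-planes bounded by $L$ are $F^1$ and $F^2$. Side $F^i$ contains the facilities $Ex^i_m$ with weights $w^i_m>0$, $m=1,\dots,M^i$, and $M:=M^1+M^2\ge1$. A location on $L$ is understood to lie on a specified side, and paths change sides only at passages. Throughout, $\{i,j\}=\{1,2\}$.

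Within one side, a segment is a shortest path. A path between different sides visits some $P_n$, so it is no shorter than the two segments joining its endpoints to $P_n$. Hence the objective function of the barrier problem is

$$f(X)=\sum_{m=1}^{M^i}w^i_m\,d(X,Ex^i_m)+\sum_{m=1}^{M^j}w^j_m\min_{1\le n\le N}\big(d(X,P_n)+d(P_n,Ex^j_m)\big),\qquad X\in F^i.$$

Its set of minimizers is denoted by $\mathcal X^*_{\mathcal B}$.

Fix a side $i$. An *assignment* is a map $a:\{1,\dots,M^j\}\to\{1,\dots,N\}$, which selects a passage for each facility on the other side. For $X\in\mathbb R^2$ put

$$\ell_m(X,a):=d(X,P_{a(m)})+d(P_{a(m)},Ex^j_m),$$

$$h^i_a(X):=\sum_{m=1}^{M^i}w^i_m\,d(X,Ex^i_m)+\sum_{m=1}^{M^j}w^j_m\,\ell_m(X,a).$$

Up to an additive constant, $h^i_a$ is the objective function of an unrestricted Weber Problem. Its facilities are those of side $i$ together with the passages, where $P_n$ has weight $\sum_{m:\,a(m)=n}w^j_m$. Passages of weight zero can be omitted.

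Call $a$ *shortest for* $X$ if it minimizes every $\ell_m(X,\cdot)$. Such an assignment exists, since the values $a(m)$ can be chosen independently. By definition,

$$f(X)\le h^i_a(X)\quad\text{for }X\in F^i,\quad\text{with equality if $a$ is shortest for $X$.}\tag{1}$$

The *load vector* of $a$ is $k=(k_1,\dots,k_N)$ with $k_n:=|a^{-1}(n)|$. The *cost* of $a$ is the unweighted sum

$$c(a):=\sum_{m=1}^{M^j}d(P_{a(m)},Ex^j_m).$$

The load vectors are the $\binom{M^j+N-1}{N-1}$ vectors of $N$ nonnegative integers with sum $M^j$. For each of them, let $a_k$ be any one assignment of least cost among those with load vector $k$.

**Lemma 1** *For every $X\in F^i$, one of the assignments $a_k$ is shortest for $X$.*

**Proof:** Let $a$ be shortest for $X$ and let $k$ be its load vector. Both $a$ and $a_k$ use $P_n$ exactly $k_n$ times, so the terms $d(X,P_n)$ cancel in

$$\sum_{m=1}^{M^j}\big(\ell_m(X,a_k)-\ell_m(X,a)\big)=c(a_k)-c(a)\le0 .$$

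Every summand is nonnegative because $a$ is shortest for $X$. Hence every summand is zero. □

We also need a minimizer of $h^i_a$ on side $i$. In [6] this comes from a hypothesis on the unrestricted problems: all optimal solutions lie in the convex hull of the facilities (*strong hull property*), or at least one does (*weak hull property*). Under either hypothesis the next lemma is immediate. The weak property is known to hold in every normed plane [9]. To be independent of that result, we use the standard norm-one projection onto a line.

**Lemma 2** *Each $h^i_a$ attains its minimum over $\mathbb R^2$ at a point of $F^i$.*

**Proof:** Being continuous and coercive, $h^i_a$ has a minimizer $Y$. Suppose $Y\notin F^i$. Place the origin on $L$ and let $u$ be a unit vector spanning $L$. A supporting line of the unit ball at $u$ gives a linear functional $\varphi$ with $\varphi(u)=1$ and $|\varphi(\cdot)|\le\|\cdot\|$. Put $Y':=\varphi(Y)u\in L\subset F^i$. For $Z\in F^i$, the segment from $Y$ to $Z$ meets $L$ in a point $Q=\varphi(Q)u$, and

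$$d(Y',Z)\le|\varphi(Y-Q)|+d(Q,Z)\le d(Y,Q)+d(Q,Z)=d(Y,Z).$$

Taking for $Z$ the points $Ex^i_m$ and $P_n$ gives $h^i_a(Y')\le h^i_a(Y)$. □

*Subproblem $(i,k)$* is the unrestricted problem of minimizing $h^i_{a_k}$ over $\mathbb R^2$. Let $z^i_k$ be its optimal value and $\mathcal X^i_k$ its set of optimal solutions, and put $z^*:=\min_{i,k}z^i_k$. The number of subproblems is

$$\binom{M^1+N-1}{N-1}+\binom{M^2+N-1}{N-1}\le 2K,\qquad K:=\binom{M+N-1}{N-1}.$$

**Theorem 1** *Let $d$ be induced by any norm on $\mathbb R^2$.*

*(a) The barrier problem has optimal value $z^*$, and*

$$\mathcal X^*_{\mathcal B}=\bigcup_{(i,k):\ z^i_k=z^*}\big(\mathcal X^i_k\cap F^i\big).\tag{2}$$

*Every set in this union is nonempty.*

*(b) If $X^*\in F^i$ is optimal for the barrier problem and $a$ is any assignment that is shortest for $X^*$, then $X^*$ minimizes $h^i_a$ over $\mathbb R^2$.*

**Proof:** (a) By (1) and Lemma 1,

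$$f(X)=\min_k h^i_{a_k}(X)\ge z^*\qquad\text{for all }X\in F^i .$$

Equality holds exactly when $X\in\mathcal X^i_k$ for some $k$ with $z^i_k=z^*$. By Lemma 2, every $\mathcal X^i_k$ meets $F^i$.

(b) By Lemma 2, some $Y\in F^i$ minimizes $h^i_a$ over $\mathbb R^2$. By (1), $h^i_a(X^*)=f(X^*)\le f(Y)\le h^i_a(Y)$. □

Part (a) is the reduction underlying the algorithms in Section 3 of [6], with our choice of subproblems. Part (b) contains Theorem 2 and Corollary 2 of [6], and its chain of inequalities is essentially the one used there. Theorem 1 and Corollary 1 of [6] follow as well.

**Corollary 1** *Let $H^i:=\operatorname{conv}\{Ex^i_1,\dots,Ex^i_{M^i},P_1,\dots,P_N\}$. Under the strong hull property, $\mathcal X^*_{\mathcal B}\subseteq H^1\cup H^2$, and the intersections with $F^i$ in (2) can be dropped. Under the weak hull property, $\mathcal X^*_{\mathcal B}$ meets $H^1\cup H^2$.*

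**Proof:** Each $\mathcal X^i_k$ is contained in $H^i$ in the first case and meets $H^i$ in the second. Since $H^i\subseteq F^i$, the claims follow from (2). □

## 3 Algorithms

It remains to compute the assignments $a_k$. Fix $i$ and write $c_{mn}:=d(P_n,Ex^j_m)$. For a nonnegative integer vector $k$ with $|k|:=k_1+\dots+k_N\le M^j$, let $C(k)$ be the least cost of assigning the first $|k|$ facilities of side $j$ with load vector $k$. Distinguishing the passage used by the last of them gives

$$C(0)=0,\qquad C(k)=\min_{n:\,k_n>0}\big(C(k-e_n)+c_{|k|,n}\big),\tag{3}$$

where $e_n$ is the $n$-th coordinate vector. In the language of [4], this recursion expands a tropical product of linear forms.

**Algorithm 1**

For $i=1,2$ do

1. Evaluate (3) for $|k|=1,\dots,M^j$. For each $k$, store a minimizing $n$ and a pointer to $k-e_n$.
2. For each $k$ with $|k|=M^j$, read off $a_k$ by following the pointers, and solve subproblem $(i,k)$.

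Output: the sets $\mathcal X^i_k\cap F^i$ for which $z^i_k$ is smallest.

Arithmetic operations, comparisons and evaluations of $d$ are counted as single steps. Let $T$ bound the time needed to find the optimal value and the optimal set of an unrestricted problem with at most $\max\{M^1,M^2\}+N$ facilities. This includes reading the input, so $M+N=O(T)$.

**Theorem 2** *For any norm and any $N\ge1$, Algorithm 1 determines $\mathcal X^*_{\mathcal B}$, in the form (2), in time $O\big(\binom{M+N-1}{N-1}\,T\big)$.*

**Proof:** Correctness is Theorem 1(a). In Step 1, list the vectors of each level $|k|=m$ in lexicographic order. As $k$ runs through those with $k_n>0$, the vector $k-e_n$ runs through level $m-1$ in the same order. Thus one moving pointer for each $n$ locates the values needed in (3), and each vector takes $O(N)$ steps. There are at most $\binom{M+N}{N}$ vectors, and

$$N\binom{M+N}{N}=(M+N)K=O(KT).$$

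Step 2 sets up at most $K$ subproblems per side. Each takes $O(M+N)$ steps to set up and time at most $T$ to solve. □

Suppose instead that the solver returns only one point of $\mathcal X^i_k\cap F^i$, for instance a solution in the convex hull. Then the algorithm returns an optimal location within the same bound. A solution outside $F^i$ can be moved into $F^i$ by the projection in Lemma 2, given $\varphi$, which depends only on the norm and on $L$.

The cases $N=1$ and $N=2$, treated separately in [6], are included, with running times $O(T)$ and $O(MT)$. For $N=2$ we have

$$c(a)=\sum_m c_{m2}+\sum_{m:\,a(m)=1}(c_{m1}-c_{m2}).$$

So $a_k$ sends to $P_1$ the $k_1$ facilities with the smallest differences $c_{m1}-c_{m2}$. This recovers the sorting rule of [6, Section 3.1].

## 4 Example

Take the Euclidean distance, the line $y=0$, and the passages $P_1=(-12,0)$, $P_2=(0,0)$, $P_3=(12,0)$. Table 1 lists the facilities, with $r:=\sqrt{657}\approx25.63$.

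| Facility | Position | Weight | Distances to $P_1,P_2,P_3$ |
|---|---|---|---|
| $Ex^1_1$ | $(12,9)$ | 4 | $r,\ 15,\ 9$ |
| $Ex^2_1$ | $(0,-5)$ | 1 | $13,\ 5,\ 13$ |
| $Ex^2_2$ | $(0,-16)$ | 2 | $20,\ 16,\ 20$ |

Table 1: Data of the example

For $i=1$, the differences $c_{m1}-c_{m2}$ are $8,4$ and the differences $c_{m2}-c_{m3}$ are $-8,-4$. The two orders used in [6] are therefore opposite, which has no effect on Algorithm 1.

In every subproblem, one point carries weight 4 out of a total of 7. By the triangle inequality it is the unique minimizer. For $i=1$ this point is $Ex^1_1$, which gives the values in Table 2.

| $k$ | $C(k)$ | $(a_k(1),a_k(2))$ | $z^1_k$ |
|---|---|---|---|
| $(0,0,2)$ | 33 | $(3,3)$ | $80$ |
| $(0,1,1)$ | 25 | $(2,3)$ | $78$ |
| $(0,2,0)$ | 21 | $(2,2)$ | $82$ |
| $(1,0,1)$ | 33 | $(1,3)$ | $r+71$ |
| $(1,1,0)$ | 25 | $(2,1)$ | $2r+60$ |
| $(2,0,0)$ | 33 | $(1,1)$ | $3r+53$ |

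Table 2: The subproblems for $i=1$

For $k=(1,0,1)$, the assignment $(3,1)$ has the same cost as $(1,3)$ but a different weighted objective function. By Lemma 1, either may be kept.

For $i=2$, the three subproblems have minimizers $P_1,P_2,P_3$ and values $4r+53$, $97$, $89$. Hence $z^*=78$ and $\mathcal X^*_{\mathcal B}=\{(12,9)\}$.

## 5 Conclusions

Klamroth's reduction follows by keeping one cheapest assignment for each load vector. As in [6], the number of subproblems is polynomial for fixed $N$, but not when $N$ is part of the input. The recursion removes the sorting, at the price of storing a table with up to $\binom{M+N}{N}$ entries.

The assignments $a_k$ do not depend on the weights, and Lemma 1 preserves the distance to each individual facility. The same assignments therefore serve several weighted-sum objectives at once.

Finally, Lemma 1 and recursion (3) never use that the passages are collinear. Theorems 1 and 2 thus hold with the same proofs for a hyperplane barrier with finitely many point passages in any finite dimension, provided that the norm has the weak hull property, as the Euclidean norm does. This hypothesis replaces the planar argument in Lemma 2.
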